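# How Many Full Gradients Does Shuffling Gradient Descent with Momentum Need?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The variance-reduced shuffling method with momentum (VRSGM) of Jiang, Zeng, Xie and Sun computes a full gradient in each of its $T$ epochs. We determine what happens when only $S$ of these full gradients are computed. For smooth convex components, with the best constant step-size and the best placement of the full gradients, the worst-case error of the last iterate is**
$$\Theta\Big(\frac{L\|x_0-x_*\|^2}{T\max\{S,\sqrt T\}}\Big),\qquad \log\log T\lesssim S\le T.$$
**Thus VRSGM itself converges at the rate $1/T^2$, improving the published $1/T$, while $\sqrt T$ full gradients give no better rate than $\mathcal O(\log\log T)$ of them. The upper bounds hold for all permutations. The lower bound holds in dimension five, for a fixed cyclic order, and with zero gradient variance at the solution. In particular, variance reduction gains a factor $\sqrt T$ even when there is no variance to reduce.**

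## I. Introduction

Shuffling gradient methods minimize a finite sum by visiting each component once per epoch. Tran, Scheinberg and Nguyen [2] added one Nesterov extrapolation per epoch. Their method, NASG, has error $\mathcal O((LR^2+\sigma_*^2/L)/T)$ for arbitrary permutations, where $R=\|x_0-x_*\|$ and $\sigma_*^2$ is the gradient variance at the solution. Jiang, Zeng, Xie and Sun [1] inserted the SVRG correction [3], with a new snapshot and a new full gradient in every epoch. They proved the bound $\mathcal O(LR^2/T)$ for the resulting method, VRSGM.

One full gradient already gives that bound. Indeed, if the components are corrected once, at $x_0$, their variance at the solution is at most $L^2R^2$, and [2] applies. So the existing analysis cannot distinguish one full gradient from $T$ of them. This paper asks what the other $T-1$ are worth.

Several works reduce the cost of snapshots in shuffling methods without momentum. Malinovsky et al. [4] allow a snapshot to be kept for a random number of epochs, and [5], [6] accumulate an approximate full gradient during the epoch. These guarantees are not accelerated, and the survey [7] reports no lower bound specific to shuffled variance reduction. Under independent sampling, momentum between SVRG epochs is studied in [8], and failures of per-step momentum under interpolation are shown in [9], [10]. We know of no earlier result on how the rate of a shuffling method with momentum depends on the number of snapshots.

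The contributions are the following.

- For arbitrary permutations, $S$ equally spaced snapshots give error $\mathcal O(LR^2/(ST))$. For $S=T$, this improves the bound of [1] by a factor $T$.
- A schedule of $\mathcal O(\log\log T)$ snapshots gives $\mathcal O(LR^2/T^{3/2})$, with no dependence on $\sigma_*$. NASG has the same rate when $\sigma_*=0$.
- Both bounds are tight: no placement of $S$ snapshots and no constant step-size $\eta\le1/L$ beats $LR^2/(T\max\{S,\sqrt T\})$. Even a permanent snapshot at the exact solution gives only $T^{-3/2}$.

These results concern this family of algorithms. They are not oracle lower bounds, since Nesterov's full-gradient method [11] has rate $1/T^2$.

Section II states the problem and the algorithm. Section III proves the upper bounds, Section IV constructs the matching example, and Section V concludes.

*Mathematical notations:* We write $[n]=\{0,\dots,n-1\}$ and use $\|\cdot\|$ for the Euclidean norm. We identify $\mathbb C$ with $\mathbb R^2$ and denote the imaginary unit by $\mathrm i$. Constants in $\mathcal O(\cdot)$ are absolute.

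## II. Problem Description and Algorithm Design

Consider
$$\min_{x\in\mathbb R^d}f(x),\qquad f(x)=\frac1n\sum_{i\in[n]}f_i(x).\tag{1}$$
Let $x_*$ be the minimizer nearest to $x_0$, and put $f^*=f(x_*)$ and $R=\|x_0-x_*\|$.

A *schedule* is a set $\mathcal S\subseteq\{1,\dots,T\}$ containing $1$, fixed before the run. Let $\tau(k)=\max\{j\in\mathcal S:j\le k\}$ be the epoch of the latest snapshot.

**Algorithm 1** VRSGM with schedule $\mathcal S$

Set $y_0=x_0$. For $k=1,\dots,T$:

1. Set $w_k=y_{\tau(k)-1}$. If $k\in\mathcal S$, compute $\nabla f(w_k)$.
2. Take any permutation $\pi_k$ of $[n]$ and set $y_k^0=y_{k-1}$.
3. For $i=0,\dots,n-1$, set
$$g_k^i=\nabla f_{\pi_k^i}(y_k^i)-\nabla f_{\pi_k^i}(w_k)+\nabla f(w_k),\qquad y_k^{i+1}=y_k^i-\frac\eta n g_k^i.$$
4. Set $x_k=y_k^n$ and $y_k=x_k+\beta_k(x_k-x_{k-1})$, where $\beta_k=\frac{k-1}{k+2}$.

*Remark 2.1:* The schedule $\{1,\dots,T\}$ gives the method of [1] with a constant step-size. We also consider the *ideal snapshot* $w_k\equiv x_*$, which removes the variance at the solution exactly. When $\sigma_*^2=\frac1n\sum_i\|\nabla f_i(x_*)\|^2$ is zero, the ideal-snapshot method is NASG.

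The quantity of interest is
$$\mathcal E(S,T)=\inf_{0<\eta\le1/L,\ |\mathcal S|\le S}\ \sup\ \frac{f(x_T)-f^*}{LR^2}.$$
Here $n$ is fixed. The supremum is over all dimensions, all problems satisfying Assumption 3.1 below, all non-optimal $x_0$, and all permutations. The limit $1/L$ on the step-size is the one imposed in [1]. We define $\mathcal E_*(T)$ in the same way for the ideal snapshot.

## III. Theoretical Analysis

*Assumption 3.1:* Every $f_i$ is convex and $L$-smooth, and $f$ has a minimizer.

We use the standard inequalities
$$\frac{\|\nabla f_i(x)-\nabla f_i(y)\|^2}{2L}\le f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\le\frac L2\|x-y\|^2.\tag{2}$$

For a table $\mathbf a=(a_i)_{i\in[n]}$ of vectors, let $\|\mathbf a\|_n^2=\frac1n\sum_i\|a_i\|^2$. Put $\mathbf g(x)=(\nabla f_i(x))_i$. Let $\Gamma_k$ be the table whose entry $\pi_k^i$ is $\nabla f_{\pi_k^i}(y_k^i)$, and let $p_k$ be its mean. The corrections sum to zero over an epoch, so $x_k=y_{k-1}-\eta p_k$.

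Define the optimality gap, the diameter of an epoch and the snapshot error by
$$e_k=f(x_k)-f^*,\qquad\Delta_k=\max_{0\le i,j\le n}\|y_k^i-y_k^j\|,\qquad r_k=\|\Gamma_k-\mathbf g(w_k)\|_n.$$
As in the inexact-oracle approach of [12], we measure the error of the affine minorant built during an epoch:
$$D_k(x)=f(x)-\frac1n\sum_{i\in[n]}\big[f_{\pi_k^i}(y_k^i)+\langle\nabla f_{\pi_k^i}(y_k^i),x-y_k^i\rangle\big].$$
By (2),
$$\|\Gamma_k-\mathbf g(x)\|_n^2\le2LD_k(x),\qquad D_k(x_k)\le\frac L2\Delta_k^2,\qquad\|\mathbf g(x_k)-\mathbf g(x_*)\|_n^2\le2Le_k.\tag{3}$$

Let $t_k=\frac{k+1}2$, $v_0=x_0$ and $v_k=t_kx_k-(t_k-1)x_{k-1}$. Then $t_ky_{k-1}=(t_k-1)x_{k-1}+v_{k-1}$. Hence $v_k=v_{k-1}-\eta t_kp_k$, and both $x_k$ and $y_k$ are convex combinations of $v_0,\dots,v_k$.

Put $b_1=0$ and $b_k=D_k(x_{k-1})$ for $k\ge2$. The potential and its dissipation are
$$\Phi_0=\frac{R^2}{2\eta},\qquad\Phi_k=t_k^2e_k+\frac{\|v_k-x_*\|^2}{2\eta},\qquad Q_k=t_k^2\Big(\frac L2\Delta_k^2+\frac{b_k}3\Big).$$
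The potential is the usual one for Nesterov's method. Keeping a Bregman term such as $b_k$ to pay for gradient errors is an idea used under independent sampling in [13].

*Lemma 3.1:* Suppose Assumption 3.1 holds and $\eta L\le\frac14$. For any snapshots and all $k\ge1$,
$$\Phi_k+Q_k\le\Phi_{k-1}+\frac{L\eta^2}2t_k^2r_k^2.\tag{4}$$

*Proof:* The vectors $g_k^i-p_k$ are the centered entries of $\Gamma_k-\mathbf g(w_k)$. They sum to zero and have mean square at most $r_k^2$. A sum over any subset equals minus the sum over its complement, so it has norm at most $nr_k/2$. Thus $\Delta_k\le\eta\|p_k\|+\eta r_k/2$, and
$$L\Delta_k^2\le\frac\eta2\|p_k\|^2+\frac{L\eta^2}2r_k^2.\tag{5}$$

For every $x$ we have $f(x_k)-f(x)=\langle p_k,x_k-x\rangle+D_k(x_k)-D_k(x)$. Add this identity at $x_{k-1}$ with weight $t_k(t_k-1)$ and at $x_*$ with weight $t_k$. Using (3), we get
$$t_k^2e_k-t_k(t_k-1)e_{k-1}\le t_k\langle p_k,v_k-x_*\rangle+\frac L2t_k^2\Delta_k^2-t_k(t_k-1)b_k.$$
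Moreover,
$$t_k\langle p_k,v_k-x_*\rangle=\frac{\|v_{k-1}-x_*\|^2-\|v_k-x_*\|^2}{2\eta}-\frac\eta2t_k^2\|p_k\|^2.$$
The weight $t_k(t_k-1)$ vanishes for $k=1$ and lies in $[t_k^2/3,\,t_{k-1}^2]$ for $k\ge2$. Combining these facts with (5) proves (4). ∎

Let $\Lambda=\max_{0\le K\le T}\big(\Phi_K+\sum_{k=1}^KQ_k\big)$. The next lemma bounds the snapshot error in three ways.

*Lemma 3.2:* Suppose Assumption 3.1 holds, and let $j=\tau(k)$. Then
$$\text{(a)}\ \ r_k\le\sqrt{14L}\sum_{l=j}^k\frac{\sqrt{Q_l}}{t_l},\qquad\text{(b)}\ \ r_k\le\frac{4\sqrt{L\Lambda}}{t_j},\qquad\text{(c)}\ \ r_k^2\le\frac{4LQ_k}{t_k^2}+16L^2\eta\Lambda.$$
For the ideal snapshot, (b) holds with $j=k$.

*Proof:* (a) Apply the triangle inequality along the chain
$$\mathbf g(y_{j-1}),\ \Gamma_j,\ \mathbf g(x_j),\ \Gamma_{j+1},\ \dots,\ \mathbf g(x_{k-1}),\ \Gamma_k.$$
Smoothness and (3) give $r_k\le\sum_{l=j}^k(2L\Delta_l+\sqrt{2Lb_l})$. By Cauchy–Schwarz, the square of the $l$th term is at most $(8L+6L)Q_l/t_l^2$.

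(b) Passing through $\mathbf g(x_l)$, we see that both $\Gamma_l$ and $\mathbf g(y_{l-1})$ lie within
$$L\Delta_l+\sqrt{2Le_l}\le2\sqrt{L\big(\tfrac L2\Delta_l^2+e_l\big)}\le\frac{2\sqrt{L\Lambda}}{t_l}$$
of $\mathbf g(x_*)$. Use this for $l=k$ and $l=j$. For the ideal snapshot only $l=k$ is needed.

(c) All $v_l$, and hence all $y_l$, lie within $\sqrt{2\eta\Lambda}$ of $x_*$. Therefore $r_k\le L\Delta_k+2L\sqrt{2\eta\Lambda}$. Squaring gives the claim. ∎

*Theorem 3.1:* Suppose Assumption 3.1 and one of the following conditions hold:

1. $k-\tau(k)<m$ for all $k$, where $m$ is a positive integer, and $\eta L\le\frac1{10m}$;
2. $\eta L\le\frac14\big(\sum_{k=1}^T(k/\tau(k))^2\big)^{-1/2}$;
3. the snapshot is ideal and $\eta L\le\frac1{4\sqrt T}$.

Then, for all permutations,
$$f(x_k)-f^*\le\frac{4R^2}{\eta(k+1)^2},\qquad1\le k\le T.\tag{6}$$

*Proof:* Put $h=\eta L$ and $\Sigma=\frac{L\eta^2}2\sum_{k=1}^Tt_k^2r_k^2$. Lemma 3.1 gives $\Lambda\le\Phi_0+\Sigma$. It suffices to prove $\Sigma\le\Lambda/2$, because then $t_k^2e_k\le\Lambda\le R^2/\eta$.

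Under condition 1, first let $k>2m$. Then $t_k\le2t_l$ for $k-m<l\le k$, so Lemma 3.2(a) gives
$$t_k^2r_k^2\le56Lm\sum_{l=k-m+1}^kQ_l.$$
These epochs contribute at most $28h^2m^2\Lambda$ to $\Sigma$. By Lemma 3.2(c) and $\sum_{k\le2m}t_k^2\le5m^3$, the epochs $k\le2m$ contribute at most $(2h^2+40h^3m^3)\Lambda$. The total is at most $0.34\Lambda$.

Under condition 2, Lemma 3.2(b) gives $\Sigma\le8h^2\Lambda\sum_k(k/\tau(k))^2\le\Lambda/2$. Under condition 3, it gives $\Sigma\le8h^2T\Lambda\le\Lambda/2$. ∎

*Corollary 3.1:* Let $T\ge2$ and $1\le S\le T$. Then $\mathcal E(S,T)\le80/(ST)$ and $\mathcal E_*(T)\le16\,T^{-3/2}$. If $S\ge2+4\log_2\log_2T$, then also $\mathcal E(S,T)\le64\,T^{-3/2}$.

*Proof:* For the first bound, take a snapshot every $m=\lceil T/S\rceil\le2T/S$ epochs and use condition 1. The second bound follows from condition 3.

For the third, let $\alpha_j=(5/4)^j$ and $T_j=2^{-\alpha_j}T$. Take snapshots at the epochs $\lceil T_j\rceil$ for $j=0,1,\dots$, stopping at the first $j$ with $T_j\le1$. There are at most $2+4\log_2\log_2T$ of them.

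In the sum $\sum_k(k/\tau(k))^2$, the epochs $k\ge T_0$ contribute at most $4T$. The epochs $T_{j+1}\le k<T_j$ contribute at most $T_j^3/T_{j+1}^2=2^{-\alpha_j/2}T$. Since $\alpha_j\ge1+j/4$, the sum is less than $16T$. Hence condition 2 allows $\eta=1/(16L\sqrt T)$. ∎

## IV. Worst-case Example

In place of simulations, this section gives an example showing that the rates of Corollary 3.1 cannot be improved.

The example has a slow complex coordinate $u$ and a fast one $\xi$. They are decoupled in $f$ but coupled in each component, with phases given by roots of unity, as in the cyclic examples of [14]. A cyclic pass then exerts a small rotational force on $u$, proportional to its displacement from the snapshot. Momentum turns this force into exponential growth. A fifth real coordinate supplies the initial impulse.

Fix $n\ge3$ and a schedule with at most $S$ elements, or the ideal snapshot with $S=0$. Put $\bar S=\max\{S,\sqrt T\}$ and $h=\eta L$. Let $\varepsilon>0$ be a sufficiently small absolute constant. *The constants in $\mathcal O(\cdot)$ below do not depend on $\varepsilon$.* Until Theorem 4.1 we assume
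$$\varepsilon^{-5}\bar S/T\le h\le1.\tag{7}$$
Multiplying all components by $\eta$, we may take $\eta=1$ and $L=h$. Define
$$\mu=\varepsilon^2h,\qquad\omega_0=\varepsilon\mu,\qquad\delta=\varepsilon\omega_0,\qquad\gamma=\mu\omega_0.$$
Then (7) gives
$$\frac1T\le\omega_0^2=\varepsilon\gamma,\qquad\sqrt\mu\le\varepsilon,\qquad\gamma\le\varepsilon\delta,\qquad\frac{\bar S}\delta\le\varepsilon T,\qquad\gamma T\ge\varepsilon^{-5}.\tag{8}$$

Let $k_0=\lceil9T/10\rceil$, $B=\lceil1/(10\omega_0)\rceil$ and $k_1=k_0+B$. Both $1/B$ and $B/T$ are $\mathcal O(\varepsilon^2)$, so $T-k_1\ge T/11$. Let $F_k=1/B$ for $k_0<k\le k_1$, and $F_k=0$ otherwise.

### A. A forced linear recursion

For $X=(u,\xi)\in\mathbb C^2$, $\omega>0$ and $\theta=e^{-2\pi\mathrm i/n}$, set
$$\Omega=\begin{pmatrix}\omega&0\\0&\sqrt\mu\end{pmatrix},\qquad E_j=\begin{pmatrix}0&\theta^j\\\theta^{-j}&0\end{pmatrix},\qquad q_j(X)=\tfrac12X^*\Omega\big(I+\tfrac12E_j\big)\Omega X.$$
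The Hessian of $q_j$ lies between $\frac12\Omega^2$ and $\frac32\Omega^2$, and $\sum_{j\in[n]}E_j=0$.

Run Algorithm 1 on these components from $X=0$, in the order $0,\dots,n-1$, and add the force $F_k$ to $u$. With snapshot $W$, which is $0$ in the ideal case, the inner steps of epoch $k$ are
$$X^{j+1}=X^j-\frac1n\Big[\Omega^2X^j+\tfrac12\Omega E_j\Omega(X^j-W)\Big]+\frac1n(F_k,0).\tag{9}$$
Write $(u_k,\xi_k)$ for the output of epoch $k$. It is a polynomial in $\omega$, and we study it on the complex half-disc
$$\mathcal H=\{\omega\in\mathbb C:|\omega-\omega_0|\le\omega_0/2,\ \operatorname{Im}\omega\ge0\}.$$
Define
$$d_k=u_k-u_{k-1},\qquad P_k^\pm=d_k\mp\mathrm i\omega u_k,\qquad N_k=\max\Big\{1,\ \max_{l\le k}\big(|P_l^+|+|P_l^-|\big)\Big\},$$
with $d_0=0$. Then $|d_k|\le N_k/2$ and $|\omega u_k|\le N_k/2$.

Let $A_k$ be $-2\mathrm i\omega$ times the $u$-coordinate of the snapshot used in epoch $k+1$. Then $|A_k|\le2N_{\tau(k+1)-1}$, and $A_k=0$ in the ideal case.

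*Lemma 4.1:* For $\omega\in\mathcal H$ and $k_0\le k<T$,
$$P_{k+1}^\pm=e^{\mp\mathrm i\omega}P_k^\pm+F_{k+1}+\nu\mu\omega\,(P_k^+-P_k^--A_k)+\mathcal O(\varepsilon\gamma N_k),\tag{10}$$
where $\nu=\dfrac{e^{-\pi\mathrm i/n}}{16n\sin(\pi/n)}$ satisfies $|\nu|\le1$ and $\operatorname{Re}\nu\ge\frac1{32\pi}$.

*Proof:* *One epoch.* Consider epoch $k+1$, with starting point $X^0=(u^0,\xi^0)$ and snapshot $W=(w^u,w^\xi)$. Put $Z^j=\Omega X^j$ and $M=1+\|Z^0\|+\|\Omega W\|$. Summing (9) and using $\sum_jE_j=0$ gives
$$X^n=(I-\Omega^2)X^0+(F_{k+1},0)-\frac\Omega n\sum_{j\in[n]}\big(I+\tfrac12E_j\big)(Z^j-Z^0).\tag{11}$$

Multiply (9) by $\Omega$. Since $\|\Omega^2\|=\mu$ and $|\omega|^2+|\omega|F_{k+1}=\mathcal O(\mu^2)$, the discrete Grönwall inequality gives $Z^j-Z^0=\mathcal O(\mu M)$. Substituting this estimate back, the first coordinate of $Z^j-Z^0$ is $\mathcal O(\mu^2M)$, and the second is
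$$-\frac{\mu\omega}{2n}(u^0-w^u)\sum_{l<j}\theta^{-l}+\mathcal O\big(\mu^{3/2}|\xi^0|+\mu^2M\big).$$
Also $\sum_{0\le l<j<n}\theta^{j-l}=n\theta/(1-\theta)=-8\mathrm i\nu n^2$. Thus (11) becomes
$$\begin{aligned}u_{k+1}&=(1-\omega^2)u^0+F_{k+1}-2\mathrm i\nu\mu\omega^2(u^0-w^u)+\mathcal O\big(\gamma\sqrt\mu\,|\xi^0|+\gamma\mu M\big),\\\xi_{k+1}&=(1-\mu)\xi^0+\mathcal O(\mu^{3/2}M).\end{aligned}\tag{12}$$

*The fast coordinate.* Let $\lambda_\pm=1-\mu\pm\mathrm i\sqrt{\mu(1-\mu)}$ be the roots of $\lambda^2=(1-\mu)(2\lambda-1)$. Their modulus is at most $1-\mu/2$. Put
$$H_k=|\xi_k-\lambda_+\xi_{k-1}|+|\xi_k-\lambda_-\xi_{k-1}|,\qquad\bar H_k=\max_{l\le k}H_l.$$
Both $\sqrt\mu|\xi_k|$ and $|\xi_k-\xi_{k-1}|$ are $\mathcal O(H_k)$, so $M=\mathcal O(N_k+\bar H_k)$.

Because $1-\beta_k=\mathcal O(1/T)$, we have $\xi^0=2\xi_k-\xi_{k-1}+\mathcal O(H_k/T)$. Hence (12) gives
$$\xi_{k+1}-\lambda_\mp\xi_k=\lambda_\pm(\xi_k-\lambda_\mp\xi_{k-1})+\mathcal O(H_k/T+\mu^{3/2}M),$$
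and therefore
$$H_{k+1}\le(1-\mu/3)H_k+\mathcal O\big(\mu^{3/2}(N_k+\bar H_k)\big).$$
Since $H_{k_0}=0$, summing the geometric series yields $\bar H_k=\mathcal O(\sqrt\mu(N_k+\bar H_k))$. By (8), $\bar H_k=\mathcal O(\varepsilon N_k)$ and $M=\mathcal O(N_k)$.

*The slow coordinate.* Insert these bounds and $u^0=u_k+\beta_kd_k$ into (12). Using (8) and $P_k^+-P_k^-=-2\mathrm i\omega u_k$, we obtain
$$d_{k+1}=d_k-\omega^2u_k+F_{k+1}+\nu\mu\omega(P_k^+-P_k^--A_k)+\mathcal O(\varepsilon\gamma N_k).$$
In particular, $\omega u_{k+1}=\omega u_k+\omega d_k+\mathcal O(\varepsilon\gamma N_k)$. These two relations give (10) with $1\mp\mathrm i\omega$ in place of $e^{\mp\mathrm i\omega}$. The two factors differ by $\mathcal O(\omega_0^2)=\mathcal O(\varepsilon\gamma)$. ∎

Since $\sum_kF_k=1$, it follows from (10) that
$$N_k\le3\exp\big((\operatorname{Im}\omega+\mathcal O(\gamma))(k-k_0)\big),\qquad\omega\in\mathcal H,\quad k_0\le k\le T.\tag{13}$$

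For a given real $\omega$, well-timed snapshots might cancel the growth. For complex $\omega$, the mode $P^+$ dominates and old snapshots become negligible. Subharmonicity then carries the growth back to some real $\omega$. This device comes from the theory of Lyapunov exponents [15], [16].

*Lemma 4.2:* There is a real $\omega\in[\omega_0/2,3\omega_0/2]$ with $|\omega u_T|\ge e^{\gamma T/5000}$.

*Proof:* First take $\omega=\omega_0+\mathrm i\delta$, and put $a_k=|P_k^+|$. By (10) and (13),
$$P_k^\pm=\frac1B\sum_{0\le j<k-k_0}e^{\mp\mathrm i\omega j}+\mathcal O(\mu),\qquad k_0\le k\le k_1.$$
Since $|\omega|B\le0.11$, we have $|P_k^\pm|\le6/5$ in this range, and $a_{k_1}\ge4/5$.

We claim that $N_k\le3a_k$ for all $k\ge k_1$. This holds at $k_1$. If it holds up to $k$, then (10) and $\gamma\le\varepsilon\delta$ give
$$a_{l+1}\ge e^{\delta-\mathcal O(\gamma)}a_l\ge e^{\delta/2}a_l,\qquad k_1\le l\le k.\tag{14}$$
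Since $|e^{\mathrm i\omega}|\le1$, they also give
$$|P_{k+1}^-|\le\frac65+\mathcal O(\gamma)\sum_{l=k_1}^ka_l\le\frac32a_{k_1}+\mathcal O(\varepsilon)a_{k+1}.\tag{15}$$
The right side is at most $2a_{k+1}$, which proves the claim at $k+1$.

Let $J=\lceil(2/\delta)\ln(1/\varepsilon)\rceil$. Call $k\in[k_1,T)$ *good* if $k\ge k_1+J$ and no snapshot is taken in epochs $k-J+2,\dots,k+1$. By (8), the number of indices that are not good is at most $(S+1)J=\mathcal O(\varepsilon\ln(1/\varepsilon)T)$.

For good $k$, (14) gives $a_{k_1}\le a_{k-J}\le\varepsilon a_k$. Hence $|A_k|\le2N_{k-J}\le6\varepsilon a_k$, and $|P_k^-|=\mathcal O(\varepsilon a_k)$ by (15). So (10) reads
$$P_{k+1}^+=e^{-\mathrm i\omega}\big(1+\nu\gamma+\mathcal O(\varepsilon\gamma)\big)P_k^+,$$
and $a_{k+1}\ge e^{\delta+\gamma/200}a_k$. Using (14) at the other indices, we find
$$\ln a_T\ge\ln\tfrac45+\Big(\delta+\frac\gamma{200}\Big)(T-k_1)-\mathcal O\big(\varepsilon\ln(1/\varepsilon)\gamma T\big).$$
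As $T\ge k_1+J$, (14) and (15) also give $|P_T^-|=\mathcal O(\varepsilon a_T)$. Thus $|\omega u_T|\ge a_T/4$.

Now consider the entire function $\varphi(\omega)=\omega\,u_T(\omega)\,e^{\mathrm i\omega(T-k_1)}$. Since $T-k_1\ge T/11$ and $\gamma T\ge\varepsilon^{-5}$, we have shown that
$$\ln|\varphi(\omega_0+\mathrm i\delta)|\ge\gamma T/2500.$$
By (13), $\ln|\varphi|\le\mathcal O(\gamma T)$ on $\mathcal H$. Seen from $\omega_0+\mathrm i\delta$, the circular part of $\partial\mathcal H$ has harmonic measure $\frac4\pi\arctan(2\varepsilon)\le3\varepsilon$. Since $\ln|\varphi|$ is subharmonic, its maximum on the real diameter is at least
$$\gamma T/2500-\mathcal O(\varepsilon\gamma T)\ge\gamma T/5000.$$
On that diameter $|\varphi|=|\omega u_T|$. ∎

### B. Producing the force from a convex function

A term shared by all components cancels in $\nabla f(w)-\nabla f_j(w)$. We use such a term to let a new coordinate $z$ slide down a slope and bounce off a slightly tilted wall. The bounce exerts on $u$ an exact multiple of $F_k$.

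*Lemma 4.3:* Under (7), with $\eta=1$, there are convex $h$-smooth components on $\mathbb R^5$ with a common minimizer, and a starting point with $0<R\le T$, such that the cyclic order gives $f(x_T)-f^*\ge\varepsilon^2e^{\gamma T/2500}$.

*Proof:* *The components.* Fix $\omega$ from Lemma 4.2, and let $\rho\in[1,3]$ be a parameter. Put $G=4/(k_0+2)$ and define three functions on $\mathbb R$:

- $\psi$ vanishes on $(-\infty,\frac14]$. Its derivative increases linearly from $0$ to $G$ on $[\frac14,\frac12]$ and equals $G$ afterwards.
- $\Psi$ vanishes on $[\frac18,\infty)$. Its derivative equals $-\rho/B$ on $(-\infty,-\frac18]$ and increases linearly to $0$ on $[-\frac18,\frac18]$.
- $\chi(t)=\chi_0(\omega_0t)/\omega_0$, where $\chi_0$ is a fixed compactly supported $C^2$ function equal to the identity on $[-1,1]$.

Set
$$f_j(z,u,\xi)=q_j(u,\xi)+\psi(z)+\Psi(s),\qquad s=z+\varepsilon\chi(\operatorname{Re}u).$$
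These functions have Lipschitz gradients. Almost everywhere, the Hessian of $\Psi(s)$ is a positive semidefinite matrix of norm $\mathcal O(\omega_0)$, plus the entry $\varepsilon\Psi'\chi''=\mathcal O(\varepsilon\omega_0^2)$ in the direction $\operatorname{Re}u$. This entry is dominated by $\nabla^2q_j\succeq\frac12\Omega^2$. Hence $f_j$ is convex, with smoothness constant $\mathcal O(\mu)\le h$. Every $f_j$ is nonnegative and vanishes at $(\frac14,0,0)$.

Start at $(z_0,0,0)$. While $z\ge\frac12$, the coordinates $u$ and $\xi$ stay at zero. Moreover, $z_1-z_0=-G$, and by induction $z_k-z_{k-1}=-G(k+2)/4$ for $k\ge2$. Choose $z_0$ so that $z_{k_0}=\frac12$. Then
$$z_{k_0}-z_{k_0-1}=-1,\qquad x_*=(\tfrac14,0,0),\qquad R\le k_0+\tfrac14\le T.$$

*A candidate trajectory.* In epoch $k$, replace the gradient of $\Psi(s)$ by $-\rho F_k\,(1,\varepsilon,0)$. Then $(u,\xi)$ is exactly $\varepsilon\rho$ times the solution of (9). We show that, for a suitable $\rho$, the replacement equals the true gradient at every inner iterate. The candidate is then the actual trajectory.

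Up to epoch $k_1+B$, (13) gives $N_k=\mathcal O(1)$. So along the candidate, $|u|=\mathcal O(\varepsilon/\omega_0)$, which lies in the range where $\chi$ is the identity. From one epoch to the next, $u$ changes by $\mathcal O(\varepsilon)$. Within an epoch, $s$ varies by $\mathcal O(\omega_0)$.

The slope $\psi'$ and the factor $\beta_k$ change the velocity of $z$ by $\mathcal O(1/T)$ per epoch. Writing $s_k$ for the value of $s$ at $x_k$, we therefore have
$$s_{k_0+j}-s_{k_0+j-1}=-1+\rho\,\frac{\min\{j,B\}}B+\mathcal O(\varepsilon^2),\qquad1\le j\le2B.\tag{16}$$
The same formula holds for the increments of $z$. In particular, $s_{k_1}=\frac12+B(\rho/2-1+\mathcal O(\varepsilon^2))$. This depends continuously on $\rho$, so some $\rho=2+\mathcal O(\varepsilon^2)$ gives $s_{k_1}=-\frac12$. Fix this value.

*Verification.* Sum (16) forward from $s_{k_0}=\frac12$ for $j\le B/2$, and backward from $s_{k_1}=-\frac12$ for $B/2<j\le B$. This gives $s_k\le-\frac14$ for $k_0<k\le k_1$. Summing forward from $s_{k_1}$ gives $s_k\ge\frac14$ for $k_1<k\le k_1+B$. Since $s$ varies by only $\mathcal O(\omega_0)$ within an epoch, the replacement is exact through epoch $k_1+B$.

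At epoch $k_1$ the velocity of $z$ is $1+\mathcal O(\varepsilon^2)$. It then decreases by at most $8/T$ per epoch, for at most $T/10$ epochs, and so stays positive. After epoch $k_1+B$, every inner iterate thus has $z\ge z_{k_1+B}\ge B/2$. On the other hand, $|\varepsilon\chi|=\mathcal O(\varepsilon B)$ everywhere. Hence $s>\frac18$ however large $u$ becomes, and the replacement remains exact.

Finally, $f(x)-f^*\ge\frac12\omega^2|u|^2$ for every $x$. Lemma 4.2 gives
$$f(x_T)-f^*\ge\tfrac12\varepsilon^2\rho^2e^{\gamma T/2500}\ge\varepsilon^2e^{\gamma T/2500}.\qquad∎$$

### C. The tight rate

*Theorem 4.1:* There are absolute constants $c,C>0$ with the following property. Let $n\ge3$, $T\ge2$ and $0<\eta\le1/L$. Fix a schedule with at most $S$ elements, or the ideal snapshot with $S=0$. Then there are a problem satisfying Assumption 3.1, with $d\le5$ and $\sigma_*=0$, and a starting point with $R>0$, such that the cyclic order gives
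$$f(x_T)-f^*\ge\frac{c\,LR^2}{T\max\{S,\sqrt T\}}.\tag{17}$$
If $\eta L\ge C\max\{S,\sqrt T\}/T$, the problem can be chosen so that
$$f(x_T)-f^*\ge\frac{cR^2}{\eta T^2}\exp\big(c\,\eta^2L^2T\big).\tag{18}$$

*Proof:* Fix $\varepsilon$ small enough for the preceding lemmas, and let $C=\varepsilon^{-5}$.

Suppose $h\ge C\bar S/T$. Divide the components of Lemma 4.3 by $\eta$. Since $\gamma=\varepsilon^5h^2$ and $R\le T$, this proves (18). Moreover,
$$e^{ch^2T}/h\ge chT\ge c\bar S\ge cT/\bar S,$$
so (17) follows after decreasing $c$.

Suppose $h<C\bar S/T$. Take $x_0=R$ and $f_j(x)=\lambda x^2/2$ for all $j$, where $\lambda=\min\{L,1/(4\eta T^2)\}$. An epoch multiplies its starting point by a number in $[1-\eta\lambda,1]$. By induction, $0\le x_{k-1}-x_k\le k\eta\lambda R$ and $x_k,y_k\in[R/2,R]$ for $k\le T$. Hence $f(x_T)-f^*\ge\lambda R^2/8$. Since $\lambda\ge L/(4CT\bar S)$, this proves (17). ∎

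Combining Corollary 3.1 with Theorem 4.1 answers the question of the title.

*Theorem 4.2:* Let $n\ge3$, $T\ge2$ and $2+4\log_2\log_2T\le S\le T$. Then
$$\frac c{T\max\{S,\sqrt T\}}\le\mathcal E(S,T)\le\frac{80}{T\max\{S,\sqrt T\}},\qquad\frac c{T^{3/2}}\le\mathcal E_*(T)\le\frac{16}{T^{3/2}}.$$

*Remark 4.1:* The comparison of upper bounds in [1, Remark 3.3] favors VRSGM over NASG when $\sigma_*\ge LR$. With constant step-sizes, VRSGM is in fact better in the worst case by a factor of order $\sqrt T$, even when $\sigma_*=0$. Removing the variance at the solution leads only to $T^{-3/2}$. Any further gain requires *recent* snapshots, for which $A_k$ cancels $P_k^+-P_k^-$ in (10).

*Remark 4.2:* With a snapshot every $m$ epochs, the critical step-size is of order $1/(mL)$. For $\eta L\le1/(10m)$, the accelerated bound (6) holds at all times. For $2C/m\le\eta L\le1$ and $T\ge m^2$, (18) shows that the worst-case error grows exponentially in $T$. For NASG with $\sigma_*=0$, this growth occurs at every fixed step-size in $(0,1/L]$. The hard problem depends on $T$.

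*Remark 4.3:* The lower bound uses only the size of the snapshot and its polynomial dependence on $\omega$. It therefore also holds when each new snapshot is a prescribed convex combination of $x_*$ and the earlier points $x_l,y_l$.

## V. Conclusion

With $S$ full gradients and a tuned constant step-size, shuffling gradient descent with epoch-wise Nesterov momentum has worst-case rate $1/(T\max\{S,\sqrt T\})$ once $S\gtrsim\log\log T$. The first $\mathcal O(\log\log T)$ full gradients already match a snapshot at the solution. Further ones improve the rate only when their number exceeds $\sqrt T$, and from there the gain is proportional to their number.

For $S$ below order $\log\log T$, our bounds $c\,T^{-3/2}$ and $80/(ST)$ do not meet. The lower bound also leaves open varying step-sizes, snapshot times chosen from the data, and expected rates under random reshuffling.
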